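\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=35mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ow}{\overline{w}}
\newcommand{\ou}{\overline{u}}
\newcommand{\op}{\overline{p}}
\newcommand{\og}{\overline{g}}
\newcommand{\oq}{\overline{q}}

\title{\textbf{\large A Short Proof of the Convergence of Simultaneous
Distributed-Boundary Optimal Control Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Poisson equation in a bounded Lipschitz domain, controlled by the
source $g$ and by the heat flux $q$ on a part $\Gamma_2$ of the boundary. The
cost is quadratic, with positive weights on both controls, and $(g,q)$ ranges
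over a fixed nonempty closed convex set. The remaining part $\Gamma_1$, of
positive measure, carries either a Dirichlet condition or a Robin condition with
coefficient $\alpha$. For the constraint $q\geq0$, Gariboldi and Tarzia (2015)
showed that the optimal control, system state and adjoint state of the Robin
problem converge strongly to those of the Dirichlet problem as
$\alpha\to+\infty$. We give a short, self-contained proof of this theorem. One
energy estimate bounds all three errors by the dual norms of two fixed linear
functionals, and a density argument shows that these norms tend to zero. The
proof needs no preliminary bounds, no weak limits and no convergence result for
fixed controls.
\end{abstract}

\textbf{keywords:} Simultaneous optimal control, mixed boundary conditions,
Robin penalization, adjoint state, strong convergence.

\section{\large Introduction}

Let $\Omega\subset\mathbb{R}^n$ be a bounded Lipschitz domain, and let its
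boundary $\Gamma$ be split into two disjoint measurable parts $\Gamma_1$ and
$\Gamma_2$ of positive surface measure. The stationary heat conduction problems
$P$ and $P_\alpha$, where $\alpha>0$, are respectively
\begin{equation}\label{P}
-\Delta u=g\ \text{ in }\Omega,\qquad u\big|_{\Gamma_1}=b,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,
\end{equation}
\begin{equation}\label{Pa}
-\Delta u=g\ \text{ in }\Omega,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q.
\end{equation}
The internal energy $g$ and the heat flux $q$ form the control $w=(g,q)$, and
$\alpha$ is the heat transfer coefficient. The temperature $b$ is fixed and
belongs to $H^{1/2}(\Gamma_1)$, that is, $b=v_0|_{\Gamma_1}$ for some
$v_0\in H^1(\Omega)$. Set
\[
V=H^1(\Omega),\qquad V_0=\{v\in V:\ v|_{\Gamma_1}=0\},\qquad K=v_0+V_0,
\]
\[
H=L^2(\Omega),\qquad R=L^2(\Gamma_1),\qquad Q=L^2(\Gamma_2),
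\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad
a_\alpha(u,v)=a(u,v)+\alpha(u,v)_R,
\]
\[
L_w(v)=(g,v)_H-(q,v)_Q .
\]
The system states $u_w$ of (\ref{P}) and $u_{\alpha,w}$ of (\ref{Pa}) are
defined by the variational equalities
\begin{align}
u_w&\in K,& a(u_w,v)&=L_w(v),&&\forall v\in V_0,\label{state}\\
u_{\alpha,w}&\in V,& a_\alpha(u_{\alpha,w},v)&=L_w(v)+\alpha(b,v)_R,
&&\forall v\in V.\label{statea}
\end{align}

We use two standard facts about Sobolev spaces, see Tr\"oltzsch (2010),
Chapter~2. The trace operator $V\to L^2(\Gamma)$ is continuous, and there is
$\lambda_1>0$ such that
\begin{equation}\label{coer}
a_1(v,v)\geq\lambda_1\|v\|_V^2,\qquad\forall v\in V.
\end{equation}
Hence $a$ is coercive on $V_0$ and $a_\alpha$ is coercive on $V$. By the
Lax--Milgram theorem, (\ref{state}) and (\ref{statea}) have unique solutions,
which are continuous affine functions of $w$. Everything else below is
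elementary Hilbert space theory.

Fix $z_d\in H$ and $M_1,M_2>0$. Let $X$ be the space $H\times Q$ with the inner
product
\[
\big((g,q),(h,\eta)\big)_X=M_1(g,h)_H+M_2(q,\eta)_Q,
\]
whose norm is equivalent to the usual one. Let $U\subset X$ be nonempty, closed,
convex and independent of $\alpha$. The simultaneous \emph{distributed and
Neumann boundary} optimal control problems are
\begin{align}
&\text{Find }\ \ow=(\og,\oq)\in U\ \text{ minimizing }\
J(w)=\tfrac12\|u_w-z_d\|_H^2+\tfrac12\|w\|_X^2,\label{OC}\\
&\text{Find }\ \ow_\alpha=(\og_\alpha,\oq_\alpha)\in U\ \text{ minimizing }\
J_\alpha(w)=\tfrac12\|u_{\alpha,w}-z_d\|_H^2+\tfrac12\|w\|_X^2.\label{OCa}
\end{align}

Gariboldi and Tarzia (2015) took $U=H\times\{q\in Q:q\geq0\}$. Their main
result, Theorem~4.2, states that the optimal controls converge strongly in
$H\times Q$, and the system and adjoint states strongly in $V$, as
$\alpha\to+\infty$. Problems with a single control variable had been treated in
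Gariboldi and Tarzia (2003, 2008). Later work covers parabolic equations, in
Tarzia, Bollo and Gariboldi (2020), quasivariational inequalities, in Sofonea
and Tarzia (2020), and finite element approximations, in Bollo, Gariboldi and
Tarzia (2023). For the different problem in which $b$ is the control, see Ben
Belgacem, El Fekih and Metoui (2003) and Casas, Mateos and Raymond (2009).

In Section 2, we recall why (\ref{OC}) and (\ref{OCa}) are uniquely solvable and
derive their optimality conditions. This material is classical, see Lions
(1968), and is included to make the paper self-contained.

In Section 3, we insert the solution of (\ref{OC}) into the optimality system of
(\ref{OCa}). It leaves two residuals, which do not depend on $\alpha$ and vanish
on $V_0$. For $\alpha\geq1$, we bound all the errors by the norms of these
residuals, taken dual to the energy norm of $a_\alpha$.

In Section 4, we show that this dual norm tends to zero for every continuous
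linear functional that vanishes on $V_0$. The convergence theorem follows at
once.

The theorem justifies replacing a prescribed temperature by Newton's law with a
large coefficient, and our goal is to reach it by a shorter route. The original
proof has five stages: convergence of the states and adjoint states for a fixed
control, for which it refers to the two earlier papers; bounds uniform in
$\alpha$; extraction of four weak limits; identification of these limits by
lower semicontinuity and uniqueness; and passage from weak to strong
convergence. Sofonea and Tarzia (2020) and Bollo, Gariboldi and Tarzia (2023)
also argue by weak compactness. Here Theorem~\ref{est} and Lemma~\ref{dens}
replace all five stages, with no additional hypothesis.

Both tools have earlier sources. Bounding the error in an optimality system by
its residuals is the basis of a posteriori finite element analysis, see Kohls,
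R\"osch and Siebert (2014). Our test functions are, up to scaling, those of
Gaspoz, Kreuzer, Veeser and Wollner (2020, 2025) for a symmetric form. Apart
from the constants, Theorem~\ref{est} and Remark~\ref{lower} are a special case
of Theorem~3.1 in their 2025 paper; we prove this case in full.
Lemma~\ref{dens} uses the closure-of-the-range argument familiar from the mean
ergodic theorem and from Tikhonov regularization, see Engl, Hanke and Neubauer
(1996). What we add is the observation that these two tools give the whole
theorem, once the Dirichlet optimum is regarded as an approximate solution of
the Robin problem.

\section{\large Optimal Controls and Optimality Conditions}

\subsection{The Control Problem for $P$}

The adjoint state $p_w$ associated with a control $w\in X$ is the unique
solution of
\begin{equation}\label{adj}
p_w\in V_0,\qquad a(p_w,v)=(u_w-z_d,v)_H,\qquad\forall v\in V_0.
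\end{equation}

\begin{thm}\label{exP}
Problem (\ref{OC}) has exactly one solution $\ow$. With $\ou=u_{\ow}$ and
$\op=p_{\ow}$, we have
\begin{equation}\label{opt}
(\ow,w-\ow)_X+L_{w-\ow}(\op)\geq0,\qquad\forall w\in U.
\end{equation}
\end{thm}

\begin{proof}
The set $\{(u_w,w):w\in U\}$ is nonempty, closed and convex in $H\times X$,
because $w\mapsto u_w$ is affine and continuous. The number $2J(w)$ is the
squared distance from $(u_w,w)$ to $(z_d,0)$. By the projection theorem there is
a unique minimizer $\ow$, and
\[
(\ow,w-\ow)_X+(\ou-z_d,u_w-\ou)_H\geq0,\qquad\forall w\in U.
\]
Since $u_w-\ou$ and $\op$ belong to $V_0$, (\ref{adj}) and (\ref{state}) give
\[
(\ou-z_d,u_w-\ou)_H=a(\op,u_w-\ou)=L_{w-\ow}(\op).\qedhere
\]
\end{proof}

\subsection{The Control Problem for $P_\alpha$}

For $\alpha>0$, the adjoint state $p_{\alpha,w}$ is the unique solution of
\begin{equation}\label{adja}
p_{\alpha,w}\in V,\qquad a_\alpha(p_{\alpha,w},v)=(u_{\alpha,w}-z_d,v)_H,
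\qquad\forall v\in V.
\end{equation}

\begin{thm}\label{exPa}
For every $\alpha>0$, problem (\ref{OCa}) has exactly one solution $\ow_\alpha$.
With $\ou_\alpha=u_{\alpha,\ow_\alpha}$ and $\op_\alpha=p_{\alpha,\ow_\alpha}$,
we have
\begin{equation}\label{opta}
(\ow_\alpha,w-\ow_\alpha)_X+L_{w-\ow_\alpha}(\op_\alpha)\geq0,
\qquad\forall w\in U.
\end{equation}
\end{thm}

\begin{proof}
Repeat the previous proof with $a_\alpha$ and $V$ in place of $a$ and $V_0$. The
term $\alpha(b,v)_R$ in (\ref{statea}) cancels in the difference
$u_{\alpha,w}-\ou_\alpha$.
\end{proof}

\section{\large Estimation of the Errors}

From now on $\alpha\geq1$. For $v\in V$ and $\Phi$ in the dual space $V'$, put
\[
\|v\|_\alpha=a_\alpha(v,v)^{1/2},\qquad
\|\Phi\|_{\alpha,*}=\sup_{v\neq0}\frac{|\Phi(v)|}{\|v\|_\alpha}.
\]
We have $\|v\|_1\leq\|v\|_\alpha$. Therefore (\ref{coer}) and the continuity of
the trace provide a constant $c>0$, independent of $\alpha$, such that
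\begin{equation}\label{c}
\|v\|_H\leq\|v\|_V\leq c\|v\|_\alpha,\qquad
|L_w(v)|\leq c\|w\|_X\|v\|_\alpha,\qquad\forall v\in V,\ w\in X.
\end{equation}

Define the residuals $F,G\in V'$ by
\[
F(v)=L_{\ow}(v)-a(\ou,v),\qquad G(v)=(\ou-z_d,v)_H-a(\op,v).
\]
They are the weak forms of the fluxes $-\partial\ou/\partial n$ and
$-\partial\op/\partial n$ through $\Gamma_1$. They do not depend on $\alpha$,
and they vanish on $V_0$ by (\ref{state}) and (\ref{adj}). Denote the errors by
\[
d=\ow_\alpha-\ow,\qquad e=\ou_\alpha-\ou,\qquad r=\op_\alpha-\op,
\]
and measure them together by
\[
E_\alpha=\left(\|e\|_\alpha^2+\|r\|_\alpha^2+c^2\|d\|_X^2
+c^2\|e\|_H^2\right)^{1/2}.
\]

\begin{thm}\label{est}
For every $\alpha\geq1$,
\begin{equation}\label{main}
E_\alpha\leq2(1+c^2)\left(\|F\|_{\alpha,*}+\|G\|_{\alpha,*}\right).
\end{equation}
\end{thm}

\begin{proof}
On $\Gamma_1$ we have $\ou=b$ and $\op=0$, so
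$a_\alpha(\ou,v)=a(\ou,v)+\alpha(b,v)_R$ and $a_\alpha(\op,v)=a(\op,v)$.
Subtracting these identities from (\ref{statea}) and (\ref{adja}), written for
$w=\ow_\alpha$, we get
\begin{equation}\label{err}
a_\alpha(e,v)=L_d(v)+F(v),\qquad a_\alpha(r,v)=(e,v)_H+G(v),
\qquad\forall v\in V.
\end{equation}
The sum of (\ref{opt}) for $w=\ow_\alpha$ and (\ref{opta}) for $w=\ow$ is
\begin{equation}\label{mono}
L_d(r)\leq-\|d\|_X^2.
\end{equation}
Take $v=e+c^2r$ in the first equality of (\ref{err}) and $v=r-c^2e$ in the
second, and add. The terms $\pm c^2a_\alpha(e,r)$ cancel, which leaves
\begin{align*}
\|e\|_\alpha^2+\|r\|_\alpha^2
={}&\left[L_d(e)+c^2L_d(r)\right]+\left[(e,r)_H-c^2\|e\|_H^2\right]\\
&+F(e+c^2r)+G(r-c^2e).
\end{align*}
By (\ref{c}), (\ref{mono}) and $st\leq\frac12(s^2+t^2)$, the two brackets
satisfy
\begin{align*}
L_d(e)+c^2L_d(r)&\leq c\|d\|_X\|e\|_\alpha-c^2\|d\|_X^2
\leq\tfrac12\|e\|_\alpha^2-\tfrac12c^2\|d\|_X^2,\\
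(e,r)_H-c^2\|e\|_H^2&\leq c\|e\|_H\|r\|_\alpha-c^2\|e\|_H^2
\leq\tfrac12\|r\|_\alpha^2-\tfrac12c^2\|e\|_H^2.
\end{align*}
Consequently
\[
\tfrac12E_\alpha^2\leq F(e+c^2r)+G(r-c^2e)
\leq(1+c^2)\left(\|F\|_{\alpha,*}+\|G\|_{\alpha,*}\right)E_\alpha.\qedhere
\]
\end{proof}

\begin{rem}\label{lower}
The estimate loses only a constant factor. Indeed, (\ref{err}) and (\ref{c})
give $\|F\|_{\alpha,*}\leq\|e\|_\alpha+c\|d\|_X$ and
$\|G\|_{\alpha,*}\leq\|r\|_\alpha+c\|e\|_H$, so that
$\|F\|_{\alpha,*}+\|G\|_{\alpha,*}\leq2E_\alpha$. This bound is not used below.
\end{rem}

\section{\large Convergence as $\alpha\rightarrow+\infty$}

\begin{lem}\label{dens}
If $\Phi\in V'$ vanishes on $V_0$, then
$\lim\limits_{\alpha\to+\infty}\|\Phi\|_{\alpha,*}=0$.
\end{lem}

\begin{proof}
Equip $V$ with the equivalent inner product $a_1$, and write
$\Phi=a_1(y,\cdot)$ with $y\in V$. Let $T:V\to R$ be the trace on $\Gamma_1$ and
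$T^*:R\to V$ its adjoint. Since $\ker T=V_0$, we have
$y\in(\ker T)^\perp=\overline{T^*(R)}$. Given $\varepsilon>0$, choose
$\varphi\in R$ with $\|y-T^*\varphi\|_1\leq\varepsilon$. Using
$\|v\|_1\leq\|v\|_\alpha$ and $\sqrt{\alpha}\,\|v\|_R\leq\|v\|_\alpha$, we obtain
\[
|\Phi(v)|=|a_1(y-T^*\varphi,v)+(\varphi,v)_R|
\leq\Big(\varepsilon+\frac{\|\varphi\|_R}{\sqrt{\alpha}}\Big)\|v\|_\alpha,
\qquad\forall v\in V.
\]
As $\varphi$ does not depend on $\alpha$, it follows that
$\limsup_{\alpha\to+\infty}\|\Phi\|_{\alpha,*}\leq\varepsilon$.
\end{proof}

For $U=H\times\{q\in Q:q\geq0\}$, the next statement is Theorem 4.2 of Gariboldi
and Tarzia (2015).

\begin{thm}\label{conv}
Under the hypotheses of Section 1, the optimal system states, adjoint states and
controls of problems (\ref{OC}) and (\ref{OCa}) satisfy
\begin{align*}
i)\quad&\lim_{\alpha\to+\infty}\|\ou_\alpha-\ou\|_V=0,\\
ii)\quad&\lim_{\alpha\to+\infty}\|\op_\alpha-\op\|_V=0,\\
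iii)\quad&\lim_{\alpha\to+\infty}
\|(\og_\alpha,\oq_\alpha)-(\og,\oq)\|_{H\times Q}=0.
\end{align*}
\end{thm}

\begin{proof}
Lemma \ref{dens} applies to $F$ and $G$, so $E_\alpha\to0$ by (\ref{main}). By
(\ref{c}) and the definition of $E_\alpha$, we have $\|e\|_V\leq cE_\alpha$,
$\|r\|_V\leq cE_\alpha$ and $\|d\|_X\leq E_\alpha/c$.
\end{proof}

\begin{cor}
Under the same hypotheses, as $\alpha\to+\infty$,
\[
J_\alpha(\ow_\alpha)\to J(\ow),\qquad
\sqrt{\alpha}\,\|\ou_\alpha-b\|_R\to0,\qquad
\sqrt{\alpha}\,\|\op_\alpha\|_R\to0.
\]
\end{cor}

\begin{proof}
The first limit is a consequence of i) and iii). The other two quantities equal
$\sqrt{\alpha}\,\|e\|_R$ and $\sqrt{\alpha}\,\|r\|_R$, and each is at most
$E_\alpha$.
\end{proof}

\begin{rem}
Suppose in addition that the two fluxes are square integrable, that is,
$F=(\varphi,\cdot)_R$ and $G=(\psi,\cdot)_R$ with $\varphi,\psi\in R$. Then
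(\ref{main}) gives
\[
E_\alpha\leq\frac{2(1+c^2)\left(\|\varphi\|_R+\|\psi\|_R\right)}{\sqrt{\alpha}},
\qquad\forall\alpha\geq1.
\]
For a single penalized equation this square-root estimate is well known, see for
instance Maury (2009). Theorem \ref{conv} does not need this extra regularity.
\end{rem}

\end{document}
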